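\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}

\title{QuoDA: The best black-box rate for smooth, strongly convex optimization on each time-varying graph, up to logarithmic factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how fast $n$ agents can minimize a strongly convex sum of convex, $L$-smooth functions over a \emph{given} sequence of communication graphs. To every sequence, with no connectivity assumption, we attach an explicit number $\Lambda(K)$. We prove that the best worst-case relative error of a black-box method after $K$ steps lies between $e^{-54\Lambda(K)}$ and $2e^{-c\Lambda(K)/\log^{3/2}n}$. The lower bound holds in dimension at least $2K+2$ and allows dual oracles, unlimited messages and advance knowledge of the graphs. The upper bound is attained by quorum dual ascent (QuoDA), a deterministic method that evaluates only gradients. QuoDA runs with one vector per agent and step if the sequence is known in advance, and without any knowledge of the sequence if messages may hold $\mathcal{O}(n^2)$ vectors. On some sequences its step count is smaller, by a factor of order $\sqrt{n}/\log^{3/2}n$, than any guarantee expressed through the joint spectrum parameters or the flooding time.
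\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper concerns the problem
\begin{equation}
\label{eq:problem}
\min_{\bx\in\mathbb{R}^p}\quad F(\bx)\triangleq\frac1n\sum_{i=1}^n f_i(\bx),
\end{equation}
where $f_i$ is available only to agent $i$ and the links between the agents come and go. This is the usual situation in estimation and learning over wireless networks. For smooth and strongly convex objectives, DIGing \cite{diging} converges geometrically when every $B$ consecutive mixing matrices jointly contract disagreement by a factor $\delta<1$. PANDA \cite{panda} does so with one transmitted vector per step instead of two, but needs gradients of the conjugates $f_i^*$. Eco-PANDA \cite{eco} keeps the single vector and uses only gradients of $f_i$, at the price of a weaker rate guarantee. To know what these savings really cost on a network, one has to know the best rate that the network permits.

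The known optimal rates refer to the worst network in a class. Let $\kappa$ be the condition number of the objective and $\chi$ that of the gossip matrices. Accuracy $\epsilon$ takes $\Theta(\sqrt{\chi\kappa}\log(1/\epsilon))$ steps on the worst fixed graph \cite{scaman} and $\Theta(\chi\sqrt{\kappa}\log(1/\epsilon))$ steps on the worst sequence of connected graphs \cite{kovalev}. Accelerated rates under joint connectivity are given in \cite{lilin}. Slowly varying graphs are studied in \cite{metelev,dvinskikh}, and nonuniform objectives in \cite{yarmoshik}. Guarantees adapted to an individual system exist for non-convex stochastic problems, with arbitrary computation speeds \cite{tyurin1} or with a fixed graph of limited bandwidth \cite{tyurin2}. We are not aware of a characterization of the rate for \eqref{eq:problem} on an individual sequence of graphs. The pair $(B,\delta)$ cannot provide one, since it does not distinguish an outage of one agent from an outage of a third of the network.

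We give such a characterization for black-box methods, up to a factor $\mathcal{O}(\log^{3/2}n)$ in the exponent. The relevant feature of a time interval is the largest fraction $\alpha$ such that some $\alpha n$ agents hear nothing, even indirectly, from some other $\alpha n$ agents. Such an interval is worth $\log(1+1/\sqrt{\kappa\alpha})$, and the exponent of the optimal error is the least total worth of a partition of time into intervals. Two consequences hold on every sequence, up to the same factor. Conjugate oracles are no faster than gradients, and if the sequence is known in advance, unlimited messages are no faster than a single vector.

The closest algorithmic work is that of Zhang and Jaillet \cite{zhang}. They update dual blocks at different fixed periods and stabilize the primal variable with a mixture of proximal terms, one per period. We borrow this mixture. In our setting the delayed agents change arbitrarily, and no agent need be reliable enough to act as a coordinator. Computing a dual step with one gradient, and extrapolating gradients, are ideas of Lan and Zhou \cite{lanzhou1,lanzhou2}. That a component with small smoothness constant can be consulted rarely is the principle of gradient sliding \cite{sliding}, and proceeding without the slowest workers is common practice \cite{backup}. Our lower bound splits Nesterov's chain \cite{nesterov} among the agents as in \cite{arjevani,scaman}. Its new element is a chain with links of different strengths, scaled so that their costs add.

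Section \ref{sec:form} sets up the model, presents QuoDA and states the main theorem, which is proved in Section \ref{sec:proof}. Section \ref{sec:examples} evaluates the rate on three families of networks, and Section \ref{sec:conc} lists what is left open.

\section{Problem Formulation and Algorithm}
\label{sec:form}
Let $\mathcal{G}(k)=(\mathcal{V},\mathcal{E}(k))$, $k=0,1,\dots$, be any sequence of graphs on $n\geq2$ agents. The graphs may be undirected or directed. Step $k$ leads from time $k$ to time $k+1$, and during it agent $i$ can transmit to agent $j$ if $(i,j)\in\mathcal{E}(k)$. The agents compute between steps. They have distinct labels and know $n$ and the constants below.

\begin{assumption}[Objective functions]
\label{as:f}
Each $f_i$ is convex with an $L$-Lipschitz gradient, the average $F$ is $\mu$-strongly convex, and $\kappa\triangleq L/\mu\geq2$.
\end{assumption}

Let $\bx^\star\neq\mathbf{0}$ solve \eqref{eq:problem} and let $\Delta(\bx)\triangleq F(\bx)-F(\bx^\star)$. If $\hat\bx_i(K)$ is the estimate of agent $i$ at time $K$, its relative error is $e_i(K)\triangleq\Delta(\hat\bx_i(K))/\Delta(\mathbf{0})$.

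We use the notion of \emph{black-box method} of \cite{scaman,kovalev}, with proximal steps added. Each agent holds a subspace of $\mathbb{R}^p$, initially $\{\mathbf{0}\}$. Between steps it may, any finite number of times, pick $\bx$ in its subspace and adjoin $\nabla f_i(\bx)$, $\nabla f_i^*(\bx)$ when this is defined, or $\operatorname{prox}_{\eta f_i}(\bx)$ for some $\eta>0$. During a step it may adjoin the subspaces of the agents that can transmit to it. Its estimate must lie in its subspace. All choices may be random and may depend on the whole sequence of graphs.

We now define the quantity that governs the rate. For $k\leq k'$, write $(i,k)\preceq(j,k')$ if there are agents $i=i_k,i_{k+1},\dots,i_{k'}=j$ such that $i_s=i_{s+1}$ or $(i_s,i_{s+1})\in\mathcal{E}(s)$ for $k\leq s<k'$. We then say that $i$ \emph{reaches} $j$ during $[k,k']$. Let
\begin{equation}
\label{eq:alpha}
\alpha(k,k')\triangleq\frac1n\max\big\{\min\{|S|,|S'|\}:\ \text{no agent of $S$ reaches an agent of $S'$ during $[k,k']$}\big\}.
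\end{equation}
Enlarging the interval cannot increase $\alpha$. Every agent reaches itself, so the two sets are disjoint and $\alpha(k,k)=\lfloor n/2\rfloor/n\geq1/3$. Define
\begin{equation}
\label{eq:Lambda}
\psi(a)\triangleq\log\Big(1+\frac{1}{\sqrt{\kappa a}}\Big),\qquad
\Lambda(K)\triangleq\min_{0=k_0<k_1<\dots<k_J=K}\ \sum_{j=1}^{J}\psi\big(\alpha(k_{j-1},k_j-1)\big),
\end{equation}
with $\psi(0)=\infty$ and $\Lambda(0)=0$. The minimum is also over $J$, and it is finite because $k_j=j$ is allowed.

We first describe QuoDA as if a coordinator were available, and remove the coordinator in Section \ref{sec:proof}. The method works in epochs. The first starts from $\mathbf{0}$, and each later one starts from the output of its predecessor. Set
\begin{equation}
\label{eq:param}
\ell\triangleq1+\lceil\log_4n\rceil,\qquad A\triangleq\sqrt{8\kappa\ell},\qquad\beta\triangleq\frac{8L}{A}.
\end{equation}
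Let $T$ be the least power of two with $T\geq3A$, and let $h\triangleq\min\{\log_2T,\ell-1\}$. An epoch has $T$ iterations. For $l=0,\dots,h$ we divide them into consecutive \emph{blocks} of \emph{level} $l$, each of length $2^l$. At the end of each block $I$ the coordinator polls the agents, and a set $\cM_I$ of them is absent. The only requirement is the quorum condition
\begin{equation}
\label{eq:quorum}
|\cM_I|<n/|I|^2 .
\end{equation}
Frequent polls thus tolerate many absences and rare polls few. An agent that misses its poll moves up one level. When it finally reports, the error caused by its stale gradient is paid back over the next block of that level. The details are in Algorithm \ref{alg:quoda}.

\begin{algorithm}[ht]
\caption{One epoch of QuoDA, started from $\bx^0$}
\label{alg:quoda}
\begin{algorithmic}[1]
\State Opening poll: every agent sets $\bx_i:=\bx^0$, $\by_i:=\nabla f_i(\bx^0)$, $s_i:=0$, $l_i:=0$.
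\State Set $\bg:=\frac1n\sum_i\by_i$, $\bZ(0):=\mathbf{0}$ and $\bu_l:=\bx^0$ for $l=0,\dots,h$.
\For{$t=1,\dots,T$}
\State Solve $\bg+\beta\sum_{l=0}^h2^{-l}(\bz(t)-\bu_l)=\mathbf{0}$ for $\bz(t)$, and set $\bZ(t):=\bZ(t-1)+\bz(t)$.
\For{each $l\leq h$ such that $2^l$ divides $t$, in increasing order}
\State Poll for the block $I=\{t-2^l+1,\dots,t\}$, and let $\cR_I:=\{i\notin\cM_I: l_i=l\}$.
\State Every $i\in\cM_I$ with $l_i=l$ is assigned $l_i:=l+1$.
\State Every $i\in\cR_I$ reports: it computes
$$\tau_i:=t-s_i,\qquad\bx_i:=\frac{A\bx_i+\bZ(t)-\bZ(s_i)}{A+\tau_i},\qquad\bd_i:=\nabla f_i(\bx_i)-\by_i,$$
\State and sets $\by_i:=\by_i+\bd_i$, $s_i:=t$, $l_i:=0$.
\State The coordinator sets
$$\bg:=\bg+\frac1n\sum_{i\in\cR_I}\bd_i,\qquad\bu_l:=\frac{\bZ(t)-\bZ(t-2^l)}{2^l}-\frac{1}{\beta n}\sum_{i\in\cR_I}\tau_i\bd_i .$$
\EndFor
\EndFor
\State Output $\hat\bx:=(A\bx^0+\bZ(T))/(A+T)$.
\end{algorithmic}
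\end{algorithm}

The main result is the following.

\begin{theorem}[The rate of a sequence of graphs]
\label{th:main}
There is an absolute constant $c>0$ such that the following holds for all $n\geq2$, all $L\geq2\mu>0$ and every sequence $\{\mathcal{G}(k)\}$.
\begin{enumerate}
\item[(a)] For every $K\geq1$ and $p\geq2K+2$ there are quadratics $f_1,\dots,f_n$, each $\mu$-strongly convex with an $L$-Lipschitz gradient, on which every black-box method has
\begin{equation}
\label{eq:lower}
e_i(K)\geq\exp(-54\Lambda(K))\quad\text{for all }i .
\end{equation}
\item[(b)] Under Assumption \ref{as:f}, QuoDA has two deterministic black-box implementations that use only the oracles $\nabla f_i$ and satisfy
\begin{equation}
\label{eq:upper}
e_i(K)\leq2\exp\Big(-\frac{c\,\Lambda(K)}{\log^{3/2}n}\Big)\quad\text{for all $i$ and $K$.}
\end{equation}
\begin{enumerate}
\item[(b1)] The first knows the sequence in advance. Each agent transmits at most one vector of $\mathbb{R}^p$ per step and stores $\mathcal{O}(\log n)$ vectors. Each epoch halves the error and uses $\mathcal{O}(\sqrt{\kappa\log n})$ gradients per agent and $\mathcal{O}(n\sqrt{\kappa\log n})$ point-to-point messages in total.
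\item[(b2)] The second knows nothing about the sequence. Each message holds $\mathcal{O}(n^2)$ vectors and integers.
\end{enumerate}
\end{enumerate}
\end{theorem}

In contrast with the main theorem of \cite{eco}, there is no assumption on the graphs, and only the average of the objectives has to be strongly convex. The instances in (a) satisfy the stronger assumption of \cite{eco}, so the characterization holds for both classes of objectives.

\section{Proof of convergence and optimality}
\label{sec:proof}
We first show that an epoch halves the error whoever is absent. We then use $\Lambda$ as a clock, and show that whenever it has advanced enough, some agent can serve as a temporary coordinator. This gives the two implementations. The lower bound comes last.

\begin{lemma}[An epoch halves the error]
\label{lem:epoch}
Under Assumption \ref{as:f}, for any sets $\cM_I$ satisfying \eqref{eq:quorum}, Algorithm \ref{alg:quoda} gives $\Delta(\hat\bx)\leq\Delta(\bx^0)/2$.
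\end{lemma}

A report that is $|I|$ iterations late disturbs the method in proportion to $|I|^2$. The quorum condition makes the fraction of such reports $\mathcal{O}(|I|^{-2})$, so each level can absorb its own disturbance.

\begin{proof}
If $h=\ell-1$, then \eqref{eq:quorum} forces $\cM_I=\emptyset$ at level $h$. Otherwise $2^h=T$, and the only poll of level $h$ is the last one, which does not affect the output. We may therefore assume that nobody is absent at level $h$.

Suppose an agent last reported at iteration $s<T$, where $s=0$ stands for the opening poll. It is next polled for the blocks containing $s+1$, in order of increasing level, until it reports at the end $s'$ of one of them, say $I$. We call $\mathcal{W}=\{s+1,\dots,s'\}\subseteq I$ the \emph{window} of this report. The windows of each agent partition $\{1,\dots,T\}$. An agent that reports for a block $I$ of positive level was absent for one of the two halves of $I$. Hence \eqref{eq:quorum} gives
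\begin{equation}
\label{eq:count}
|\cR_I|\leq8n/|I|^2 ,
\end{equation}
which is trivially true at level $0$ as well.

Consider a report of agent $i$ with window $\mathcal{W}$ of length $\tau$. Let it change $(\bx_i,\by_i)$ from $(\bx^-,\by^-)$ to $(\bx^+,\by^+)$, and let $\bd=\by^+-\by^-$. The update of $\bx_i$ says that
\begin{equation}
\label{eq:window}
\sum_{t\in\mathcal{W}}\bz(t)=\tau\bx^++A(\bx^+-\bx^-).
\end{equation}
Convexity and smoothness give $\langle\by^+,\bx^+-\bx^-\rangle\geq f_i(\bx^+)-f_i(\bx^-)+\|\bd\|^2/(2L)$ \cite[Theorem 2.1.5]{nesterov}. Therefore
\[
\sum_{t\in\mathcal{W}}\langle\by^+,\bz(t)-\bx^\star\rangle\geq\tau\big(f_i(\bx^+)-f_i(\bx^\star)\big)+A\big(f_i(\bx^+)-f_i(\bx^-)\big)+\frac{A}{2L}\|\bd\|^2 .
\]
Let $\bx_i^{\rm end}$ be the final value of $\bx_i$. Summing \eqref{eq:window} over the reports of agent $i$ gives $\sum\tau\bx^++A\bx_i^{\rm end}=(A+T)\hat\bx$. By Jensen's inequality, $\sum\tau f_i(\bx^+)+Af_i(\bx_i^{\rm end})\geq(A+T)f_i(\hat\bx)$.

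Let $\bg(t)$ be the value of $\bg$ used to compute $\bz(t)$. It is the average over the agents of the vectors $\by^-$ belonging to the windows that contain $t$. Summing the last display over all reports and dividing by $n$, we obtain
\begin{multline}
\label{eq:dualside}
(A+T)\Delta(\hat\bx)-A\Delta(\bx^0)+\frac{A}{2Ln}\sum_{\rm reports}\|\bd\|^2\\
\leq\sum_{t=1}^T\langle\bg(t),\bz(t)-\bx^\star\rangle+\frac1n\sum_{\rm reports}\Big\langle\bd,\sum_{t\in\mathcal{W}}(\bz(t)-\bx^\star)\Big\rangle .
\end{multline}

Let $\bar\bz_I$ be the mean of $\bz(t)$ over a block $I$, and let $I^-$ and $I^+$ be the previous and next blocks of the same level. For the first block of a level put $\bar\bz_{I^-}=\bx^0$ and $\cR_{I^-}=\emptyset$. For the last put $\bar\bz_{I^+}=\bx^\star$. The value of $\bu_l$ used throughout a block $I$ of level $l$ is $\bar\bz_{I^-}-\frac{1}{\beta n}\sum_{\cR_{I^-}}\tau\bd$. Substituting $\bg(t)=-\beta\sum_l2^{-l}(\bz(t)-\bu_l)$, the right-hand side of \eqref{eq:dualside} becomes
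\begin{equation}
\label{eq:primalside}
-\beta\sum_I\frac{1}{|I|}\sum_{t\in I}\langle\bz(t)-\bar\bz_{I^-},\bz(t)-\bx^\star\rangle+\frac1n\sum_I\sum_{\cR_I}\Big\langle\bd,\sum_{t\in\mathcal{W}}(\bz(t)-\bar\bz_{I^+})\Big\rangle ,
\end{equation}
where $I$ runs over the blocks of all levels. Define
\[
v_I\triangleq\frac1{|I|}\sum_{t\in I}\|\bz(t)-\bar\bz_I\|^2,\qquad
V_I\triangleq\frac1{|I|}\sum_{t\in I}\|\bz(t)-\bar\bz_{I^+}\|^2=v_I+\|\bar\bz_I-\bar\bz_{I^+}\|^2 .
\]
For each block,
\[
\frac{1}{|I|}\sum_{t\in I}\langle\bz(t)-\bar\bz_{I^-},\bz(t)-\bx^\star\rangle
=v_I+\tfrac12\|\bar\bz_I-\bar\bz_{I^-}\|^2+\tfrac12\|\bar\bz_I-\bx^\star\|^2-\tfrac12\|\bar\bz_{I^-}-\bx^\star\|^2 .
\]
Over the blocks of one level the last two terms telescope. The surviving positive term equals $\frac12\|\bar\bz_I-\bar\bz_{I^+}\|^2$ for the last block. The sum over one level is thus at least $\frac12\sum V_I-\frac12\|\bx^0-\bx^\star\|^2$. There are at most $\ell$ levels, so the first term of \eqref{eq:primalside} is at most
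\[
\frac{\beta\ell}{2}\|\bx^0-\bx^\star\|^2-\frac\beta2\sum_IV_I .
\]
Since $\mathcal{W}\subseteq I$, the Cauchy--Schwarz inequality gives $\|\sum_{t\in\mathcal{W}}(\bz(t)-\bar\bz_{I^+})\|^2\leq|I|^2V_I$. By Young's inequality and \eqref{eq:count}, the second term of \eqref{eq:primalside} is at most
\[
\frac{A}{2Ln}\sum_{\rm reports}\|\bd\|^2+\frac{L}{2An}\sum_I|\cR_I||I|^2V_I\leq\frac{A}{2Ln}\sum_{\rm reports}\|\bd\|^2+\frac{4L}{A}\sum_IV_I .
\]
As $\beta/2=4L/A$, the terms in $V_I$ and $\|\bd\|^2$ cancel in \eqref{eq:dualside}. With $\|\bx^0-\bx^\star\|^2\leq2\Delta(\bx^0)/\mu$ we arrive at
\[
(A+T)\Delta(\hat\bx)\leq\Big(A+\frac{8\kappa\ell}{A}\Big)\Delta(\bx^0)=2A\,\Delta(\bx^0),
\]
and $T\geq3A$ finishes the proof.
\end{proof}

We turn to the network. Define the \emph{clock} $\theta(k)\triangleq\sqrt\kappa\,\Lambda(k)$, and let $\omega(a)\triangleq\sqrt\kappa\,\psi(a)$ and $r\triangleq\lceil\log_2n\rceil$. The function $\omega$ is decreasing and satisfies
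\begin{equation}
\label{eq:omega}
\omega(a)\leq a^{-1/2},\qquad\omega\big(\tfrac{1}{3n}\big)=\mathcal{O}(\sqrt\kappa\log n).
\end{equation}

\begin{lemma}[The clock]
\label{lem:clock}
For all $k$ it holds that $0\leq\theta(k+1)-\theta(k)\leq2$. If $k\leq k'$ and $\theta(k')-\theta(k)>\omega(a)$, then $\alpha(k,k')<a$.
\end{lemma}
\begin{proof}
Shortening the last piece of a partition by one step, or deleting it if it has only one step, does not increase the sum in \eqref{eq:Lambda}. So $\theta$ is non-decreasing. Appending one piece to an optimal partition for $\Lambda(k)$ gives
\[
\theta(k')-\theta(k)\leq\theta(k'+1)-\theta(k)\leq\omega(\alpha(k,k')).
\]
This proves the second claim. The case $k'=k$ proves the first, since $\omega(1/3)\leq2$.
\end{proof}

We will use $\alpha(k,k')<a$ in the following form. During $[k,k']$, any set of at least $an$ agents jointly reaches more than $(1-a)n$ agents, and more than $(1-a)n$ agents reach some member of it. The next lemma passes from sets to single agents.

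\begin{lemma}[From sets to single agents]
\label{lem:halving}
Let $k_0\leq\dots\leq k_r$ satisfy $\alpha(k_{j-1},k_j)<1/3$ for all $j$. During $[k_0,k_r]$, more than $2n/3$ agents each reach at least $n/3$ agents, and more than $2n/3$ agents are each reached by at least $n/3$ agents.
\end{lemma}
\begin{proof}
Let $X_0$ be the set of agents that reach fewer than $n/3$ agents during $[k_0,k_r]$, and suppose that $|X_0|\geq n/3$. We construct sets $X_0\supseteq X_1\supseteq\dots\supseteq X_r$ such that $|X_j|\leq2^{r-j}$ and $X_j$ jointly reaches at least $n/3$ agents during $[k_0,k_j]$. Both properties hold for $j=0$.

Given $X_{j-1}$, it jointly reaches more than $2n/3$ agents during $[k_0,k_j]$, because $\alpha(k_{j-1},k_j)<1/3$. Split it into two parts of size at most $2^{r-j}$. One of them reaches at least $n/3$ agents, and we take it as $X_j$. In the end $X_r$ is a single agent of $X_0$ that reaches at least $n/3$ agents, a contradiction. The second claim follows by reversing time and all edges.
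\end{proof}

For $0<a\leq1/3$, an \emph{$a$-hub} of $[k,k']$ is a pair $(w,k^*)$ with $k\leq k^*\leq k'$ whose \emph{in-set} $\{i:(i,k)\preceq(w,k^*)\}$ and \emph{out-set} $\{j:(w,k^*)\preceq(j,k')\}$ both have more than $(1-a)n$ elements. For $a\leq1/n$ both sets equal $\mathcal{V}$.

\begin{lemma}[Hubs]
\label{lem:hub}
Let $0<a\leq1/3$. If $\theta(k')-\theta(k)\geq2\omega(a)+8r+4$, then $[k,k']$ has an $a$-hub.
\end{lemma}
\begin{proof}
Let $k_0$ be the first time at which the clock exceeds $\theta(k)+\omega(a)$. For $j=1,\dots,2r$, let $k_j$ be the first time at which it exceeds $\theta(k_{j-1})+2$. Each threshold is overshot by at most $2$, so these times exist in $[k,k']$ and $\theta(k')-\theta(k_{2r})>\omega(a)$. By Lemma \ref{lem:clock},
\[
\alpha(k,k_0)<a,\qquad\alpha(k_{j-1},k_j)<1/3,\qquad\alpha(k_{2r},k')<a .
\]
Apply Lemma \ref{lem:halving} to $[k_0,k_r]$ and to $[k_r,k_{2r}]$. Some agent $w$ is reached by at least $n/3\geq an$ agents during the first interval and reaches at least $n/3$ agents during the second. The two outer inequalities then show that $(w,k_r)$ is an $a$-hub.
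\end{proof}

Given any list $a_1,a_2,\dots$ of such parameters, we can now cut time into consecutive intervals so that the $\nu$-th has an $a_\nu$-hub. We end each interval as soon as the condition of Lemma \ref{lem:hub} holds. The clock then advances during the $\nu$-th interval by at most
\begin{equation}
\label{eq:cost}
2\omega(a_\nu)+8r+6 .
\end{equation}
In particular, an initial part of the list is completed by time $K$ whenever the sum of its costs \eqref{eq:cost} is at most $\theta(K)$.

\begin{lemma}[Implementation with one vector]
\label{lem:one}
If the sequence is known in advance, QuoDA can be run with the resources listed in (b1), so that each epoch, including the delivery of its output to all agents, advances the clock by $\mathcal{O}(\sqrt\kappa\log^{3/2}n)$.
\end{lemma}
\begin{proof}
Let $(w,k^*)$ be a hub of $[k,k']$, and let each agent of the in-set hold one vector at time $k$. We first show how to deliver the sum of these vectors to the out-set by time $k'$.

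For $i\neq w$ in the in-set, let $k(i)<k^*$ be the latest time with $(i,k(i))\preceq(w,k^*)$. There is an edge $(i,j)\in\mathcal{E}(k(i))$ with $(j,k(i)+1)\preceq(w,k^*)$. In step $k(i)$, agent $i$ sends to $j$ its own vector plus everything it has received. Either $j=w$, or $j$ is in the in-set and $k(j)>k(i)$. Hence $w$ has the sum at time $k^*$. The sum is then forwarded so that every other agent of the out-set receives it once, at the earliest possible time. We call this an \emph{exchange}. It uses fewer than $2n$ messages, and no agent transmits more than one vector in a step.

Call a vector \emph{shared} if more than $2n/3$ agents store it. The result of an exchange is shared. Every shared vector has a holder in the in-set of any later hub, and one such holder can be designated in advance. An exchange can therefore deliver any linear combination of shared vectors plus private contributions from the in-set. We keep all variables of the coordinator shared.

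The opening poll is one exchange with $a=1/(3n)$, which forms $\bg$. A poll of level $l$ consists of three exchanges with $a=4^{-l}/3$. The first delivers $\bZ(t)$, which is a linear combination of shared vectors. The second forms the new $\bg$, and the third the new $\bu_l$. Let $\cM_I$ consist of the agents missing from the out-set of the first exchange or from the in-set of the second or third. Then $|\cM_I|<3an=n/|I|^2$. These sets depend only on the graphs, so all agents know them in advance. A last exchange with $a=1/(3n)$ gives $\hat\bx$ to every agent, who adopts it as its estimate.

By \eqref{eq:omega} and \eqref{eq:cost}, an epoch advances the clock by at most
\begin{equation}
\label{eq:epochcost}
\mathcal{O}(\sqrt\kappa\log n)+\sum_{l=0}^h\frac{T}{2^l}\,\mathcal{O}(2^l+\log n)=\mathcal{O}(T\log n)=\mathcal{O}(\sqrt\kappa\log^{3/2}n).
\end{equation}
It has $\mathcal{O}(T)$ exchanges, and each agent evaluates at most $T+1$ gradients. Besides a constant number of private vectors, an agent need only keep its copies of $\bx^0$, $\bg$, the $\bu_l$, the current $\bZ$, and the value of $\bZ$ at the start of the current block of each level.
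\end{proof}

\begin{lemma}[Implementation without knowledge of the graphs]
\label{lem:online}
QuoDA can be run with no knowledge of the sequence and with messages as in (b2), so that the following holds for an absolute constant $C$. Whenever $\theta(K)\geq Cm\sqrt\kappa\log^{3/2}n$ for an integer $m$, the estimate of every agent at time $K$ is the result of at least $m$ epochs that satisfy \eqref{eq:quorum}.
\end{lemma}

The agents cannot recognize the hubs in time. Instead, every agent acts as a coordinator whenever it can, and runs that have fallen behind are abandoned, as in a longest-chain rule \cite{nakamoto}.

\begin{proof}
Number the polls of all epochs consecutively by $\nu=1,2,\dots$. Let $\pi_\nu=1/n$ for an opening poll and $\pi_\nu=4^{-l}$ for a poll of level $l$, and put $\pi_0=1$. A \emph{state of rank $\nu$} is a record of the current variables of the coordinator and of all agents after $\nu$ polls, for some absent sets satisfying \eqref{eq:quorum}. It has $\mathcal{O}(n)$ vectors and integers. All agents begin with the state of rank $0$.

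The \emph{reply} of agent $i$ to a state of rank $\nu-1$ is the gradient it would evaluate in poll $\nu$, or an empty acknowledgment if it is not due to report. From a state of rank $\nu-1$ and the replies to it of more than $(1-\pi_\nu)n$ agents, anyone can compute a state of rank $\nu$ by declaring the other agents absent.

Each agent keeps only the states of the highest rank it has seen, together with all replies to them that it has seen, and adds its own replies. Whenever one of these states has enough replies, the agent computes one successor, labels it with its own name, and applies the same rules again. In each step it transmits everything it keeps. Its estimate is the output of the last completed epoch in one of its states, or $\mathbf{0}$ if there is none. An agent creates at most one state of each rank, so a message has at most $n$ states and $n^2$ replies.

For the analysis only, cut time into consecutive intervals numbered $\nu=0,1,\dots$, where interval $\nu$ has an $a_\nu$-hub $H_\nu$ with $a_\nu=\min\{\pi_\nu,\pi_{\nu+1}\}/3$. Let the rank of $(i,k)$ be the rank held by agent $i$ after its computations at time $k$. Ranks do not decrease along $\preceq$. We claim that $H_\nu$ has rank at least $\nu$, which is clear for $\nu=0$.

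Suppose the claim holds for $\nu-1$ and fails for $\nu$. Let $k$ be the common endpoint of the two intervals. More than $(1-\pi_\nu)n$ agents $i$ satisfy $H_{\nu-1}\preceq(i,k)\preceq H_\nu$. Every pair between the two hubs has rank exactly $\nu-1$, so no state of that rank and no reply to one is discarded on the way. A state held at $H_{\nu-1}$ therefore arrives at all these agents, and it arrives at $H_\nu$ with all their replies. A successor is then created at $H_\nu$, a contradiction.

If poll $\nu$ closes the $m$-th epoch, then $\pi_{\nu+1}=1/n$ and the out-set of $H_\nu$ is $\mathcal{V}$. From the end of interval $\nu$ on, all agents have rank at least $\nu$. Since $\omega(a_\nu)\leq\omega(\pi_\nu/3)+\omega(\pi_{\nu+1}/3)$, the calculation \eqref{eq:epochcost} bounds the total cost of these intervals by $\mathcal{O}(m\sqrt\kappa\log^{3/2}n)$.
\end{proof}

It remains to build the hard instance.

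\begin{lemma}[A chain with unequal links]
\label{lem:chain}
For any $Q_1,\dots,Q_N>0$ there are $a_j,b_j\in(0,1]$ and $\gamma>0$ such that
\[
\Phi(x_0,\dots,x_N)\triangleq\frac12\sum_{j=0}^Nx_j^2-\gamma x_0+\frac12\sum_{j=1}^NQ_j(a_jx_{j-1}-b_jx_j)^2
\]
satisfies, for every $\bx$ with $x_N=0$,
\[
\frac{\Phi(\bx)-\min\Phi}{\Phi(\mathbf{0})-\min\Phi}\geq\prod_{j=1}^N\big(1+Q_j^{-1/2}\big)^{-6}.
\]
\end{lemma}

With $a_j=b_j=1$, the minimizer can drop sharply where a weak link is followed by strong ones. The coefficients prevent this, in the way that transformers match the impedances of a transmission line.

\begin{proof}
Let $q_j\in(0,1)$ solve $Q_j(1-q_j)^2=q_j$. Then $q_j^{-1/2}=q_j^{1/2}+Q_j^{-1/2}\leq1+Q_j^{-1/2}$. Put $q_0=1$, $q_{N+1}=0$ and $\rho_j=\min\{q_j,q_{j+1}\}$ for $0\leq j\leq N$. Define
\[
P_0=1,\qquad P_j=q_j\rho_{j-1}P_{j-1},\qquad\xi_j=\sqrt{(1-\rho_j)P_j},\qquad\zeta_j=\sqrt{\frac{P_j}{1-q_j}}\quad(j\geq1),
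\]
with $\xi_0=\sqrt{1-\rho_0}$, and choose
\[
a_j=\frac{\rho_{j-1}P_{j-1}}{\xi_{j-1}\zeta_j},\qquad b_j=\frac{P_j}{\xi_j\zeta_j},\qquad\gamma=\frac{1}{\xi_0}.
\]
Since $\rho_{j-1},\rho_j\leq q_j$, we have
\[
a_j^2=\frac{\rho_{j-1}}{1-\rho_{j-1}}\cdot\frac{1-q_j}{q_j}\leq1,\qquad b_j^2=\frac{1-q_j}{1-\rho_j}\leq1 .
\]
Moreover $a_j\xi_{j-1}-b_j\xi_j=(P_j/q_j-P_j)/\zeta_j=\zeta_j/Q_j$. For $0<j<N$, the $j$-th partial derivative of $\Phi$ at $\boldsymbol\xi$ is therefore
\[
\xi_j-b_j\zeta_j+a_{j+1}\zeta_{j+1}=\frac{(1-\rho_j)P_j-P_j+\rho_jP_j}{\xi_j}=0 .
\]
The same holds for $j=0$ with $\gamma$ in place of $b_j\zeta_j$, and for $j=N$ without the last term, as $\rho_N=0$. So $\boldsymbol\xi$ is the minimizer, and $\Phi(\mathbf{0})-\min\Phi=\gamma\xi_0/2=1/2$. If $x_N=0$, strong convexity gives $\Phi(\bx)-\min\Phi\geq\xi_N^2/2=P_N/2$. Finally, $\rho_{j-1}\geq q_{j-1}q_j$ implies $P_N\geq\prod_{j=1}^Nq_j^3$.
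\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Lemmas \ref{lem:epoch}, \ref{lem:one} and \ref{lem:online}, both implementations satisfy
\[
e_i(K)\leq2^{-\lfloor\Lambda(K)/(C\log^{3/2}n)\rfloor}
\]
for an absolute constant $C$. This proves (b).

For (a), take a partition that attains the minimum in \eqref{eq:Lambda}, and let $\alpha_j=\alpha(k_{j-1},k_j-1)>0$. Choose sets $S_{2j-1}$ and $S_{2j}$ of size $\alpha_jn$ such that no agent of the first reaches an agent of the second during $[k_{j-1},k_j-1]$. Let $N=2J+1$ and $S_N=\mathcal{V}\setminus S_{N-1}$, so that $|S_N|\geq|S_{N-1}|$. Number the coordinates of $\mathbb{R}^p$ from $0$, noting that $N+1\leq p$. Apply Lemma \ref{lem:chain} with $Q_j=\kappa|S_j|/(8n)$ and set
\[
f_i(\bx)=\mu\Big(\frac12\|\bx\|^2-\gamma x_0+\frac{\kappa}{16}\sum_{j:\,i\in S_j}(a_jx_{j-1}-b_jx_j)^2\Big).
\]
Since $\sum_j(a_jx_{j-1}-b_jx_j)^2\leq4\|\bx\|^2$, the eigenvalues of the Hessian of $f_i$ lie between $\mu$ and $\mu(1+\kappa/2)\leq L$. Also, $F=\mu\Phi+\frac\mu2\sum_{j>N}x_j^2$.

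Let $E_j$ be the space of vectors supported on the coordinates $0,\dots,j$. If $i\notin S_j$, the Hessian of $f_i$ does not couple these coordinates up to $j-1$ with the later ones. All three oracles of agent $i$ then map $E_{j-1}$ into itself.

Suppose that all subspaces lie in $E_{2j-2}$ before the computations at time $k_{j-1}$, as is the case for $j=1$. Consider the times $k$ with $k_{j-1}\leq k<k_j$. An agent not reached from $S_{2j-1}$ during $[k_{j-1},k]$ is outside $S_{2j-1}$ and has heard only from agents that had not been reached either. By induction on $k$ it stays in $E_{2j-2}$. This applies to every agent of $S_{2j}$. The remaining agents are outside $S_{2j}$ and so stay in $E_{2j-1}$. Consequently all subspaces lie in $E_{2j-1}\subseteq E_{2j}$ before the computations at time $k_j$.

By induction on $j$, all subspaces lie in $E_{N-2}$ before the computations at time $K$. No agent belongs to both $S_{N-1}$ and $S_N$, so every estimate at time $K$ lies in $E_{N-1}$. Lemma \ref{lem:chain} and the inequality $\log(1+\sqrt8\,x)\leq3\log(1+x)$ give
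\[
\log\frac{1}{e_i(K)}\leq18\sum_{j=1}^N\psi\Big(\frac{|S_j|}{n}\Big)\leq18\big(2\Lambda(K)+\psi(\alpha_J)\big)\leq54\Lambda(K).\qedhere
\]
\end{proof}

\section{Examples}
\label{sec:examples}
We illustrate Theorem \ref{th:main} by estimating $\Lambda$ analytically. Let
\[
\Gamma\triangleq\sup_{k,b\geq0}\ \frac{b+1}{\psi(\alpha(k,k+b))},\qquad\text{so that}\qquad\Lambda(K)\geq K/\Gamma .
\]
QuoDA thus reaches relative error $\epsilon\leq1/2$ in $\mathcal{O}(\Gamma\log^{3/2}n\,\log(1/\epsilon))$ steps. If in addition $K/\Lambda(K)\to\Gamma$, then in high dimension every black-box method needs $\Omega(\Gamma\log(1/\epsilon))$ steps as $\epsilon\to0$. We will use that, for $a\geq1/n$,
\begin{equation}
\label{eq:psi}
\max\Big\{\sqrt{\kappa a},\ \frac{1}{\log(1+\sqrt n)}\Big\}\leq\frac1{\psi(a)}\leq1+\sqrt{\kappa a}.
\end{equation}

\paragraph{The joint spectrum condition.}
As in \cite{diging,panda,eco}, suppose that the graphs support doubly stochastic matrices such that every product of $B$ consecutive ones is within $\delta<1$ of $\frac1n\mathbf{1}\mathbf{1}^T$ in spectral norm. Let $j=\lfloor b/B\rfloor$ and let $\mathbf{W}$ be the product over the $jB$ steps starting at $k$. Then $\|\mathbf{W}-\frac1n\mathbf{1}\mathbf{1}^T\|\leq\delta^j$. If $S$ does not reach $S'$ during $[k,k+b]$, then $\mathbf{1}_{S'}^T\mathbf{W}\mathbf{1}_S=0$, and hence $|S||S'|/n\leq\delta^j\sqrt{|S||S'|}$. This shows that $\alpha(k,k+b)\leq\delta^j$. By concavity of the logarithm,
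\[
\sqrt\kappa\,\psi(\alpha(k,k+b))\geq\log(1+\delta^{-j/2})\geq\frac{(j+1)(1-\delta)}{4}.
\]
Since $b+1\leq(j+1)B$, we get $\Gamma\leq4B\sqrt\kappa/(1-\delta)$. Up to the logarithmic factor, QuoDA therefore has the accelerated rate with linear dependence on the mixing time (cf.\ \cite{kovalev,lilin}). Implementation (b2) obtains it without knowing $B$ or $\delta$.

\paragraph{Outages.}
Divide time into periods of $B\geq2$ steps. During the first $B-1$ steps of each period, $m$ agents are isolated and the others form a complete graph, where $1\leq m\leq n/3$. The isolated set may change from period to period. In the last step of each period the graph is complete.

For $b\geq1$, we have $\alpha(k,k+b)=m/n$ if none of the $b$ steps closes a period, and $\alpha(k,k+b)=0$ otherwise. Partitioning time into single steps or into periods shows that $K/\Lambda(K)\to\Gamma$. For $\kappa\geq n$, \eqref{eq:psi} gives
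\[
\Gamma=\Theta\big(\sqrt\kappa\,(1+B\sqrt{m/n})\big).
\]
For every $m$, the joint spectrum condition holds with window $B$ and $\delta=0$, and with no shorter window. The flooding time, that is, the least $b$ such that all agents reach each other within any $b$ consecutive steps, is $B$.

The case $m=\lfloor n/3\rfloor$ shows that a black-box guarantee in terms of $n$, $\kappa$ and these parameters cannot be below the order $B\sqrt\kappa\log(1/\epsilon)$. For $m=1$ and $B=\lceil\sqrt n\rceil$, however, QuoDA needs only $\mathcal{O}(\sqrt\kappa\log^{3/2}n\,\log(1/\epsilon))$ steps. The gain is of order $\sqrt n/\log^{3/2}n$.

\paragraph{Fixed graphs.}
Consider a fixed connected undirected graph with diameter $D$ and root mean square distance $\bar D\triangleq(n^{-2}\sum_{i,j}\operatorname{dist}(i,j)^2)^{1/2}$. Here $\alpha(k,k+b)=\alpha_b$ does not depend on $k$, and $\alpha_b>0$ exactly when $b<D$. Partitions into equal pieces show that $K/\Lambda(K)\to\Gamma$. With $\sigma\triangleq\max_b(b+1)\sqrt{\alpha_b}$, \eqref{eq:psi} gives
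\[
\max\big\{\sigma\sqrt\kappa,\ D/\log(1+\sqrt n)\big\}\leq\Gamma\leq D+\sigma\sqrt\kappa .
\]
If $\operatorname{dist}(S,S')>b$, every agent is at distance at least $(b+1)/2$ from all of $S$ or from all of $S'$. Hence $\sigma\leq2\bar D$.

Conversely, $\alpha_b<1/3$ for $b\geq b_0\triangleq\lfloor\sqrt3\sigma\rfloor$. By Lemma \ref{lem:halving}, some ball $X$ of radius $rb_0$ contains at least $n/3$ agents. For $b\geq b_0$, the fraction of agents farther than $b$ from $X$ is then at most $\alpha_b\leq\sigma^2/(b+1)^2$. The mean square distance to $X$ is thus $\mathcal{O}(\sigma^2\log n)$, and $\bar D=\mathcal{O}(\sigma\log n)$.

On every such graph, the optimal number of black-box steps, in high dimension and for small $\epsilon$, is therefore $(D+\bar D\sqrt\kappa)\log(1/\epsilon)$ up to powers of $\log n$.

\section{Conclusions}
\label{sec:conc}
For smooth convex objectives with a strongly convex sum, we have determined the best black-box convergence exponent on each sequence of graphs within a factor $\mathcal{O}(\log^{3/2}n)$. It is the quantity $\Lambda(K)$, which accounts for the number of agents an outage separates as well as for its duration. Gradients suffice to attain it, and so does one vector per step when the graphs are known in advance.

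Three questions remain open. We do not know whether the logarithmic factor can be removed. We have not shown that a single method can use one vector per step and also do without knowledge of the graphs. Finally, our worst-case objective is chosen for the given sequence, so the lower bound does not cover random graphs drawn after the objective has been fixed.

\end{document}
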